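# A Short Convergence Proof for a Nonmonotone Gauss-Newton Method with Minimum-Norm Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the global convergence theorem of Lampariello and Sciandrone for their nonmonotone Gauss-Newton method. The assumptions are the original ones: continuously differentiable residuals, a compact level set, and two eigenvalue conditions on the matrices that modify the Gauss-Newton equation. The usual induction along the iterates that attain the reference value is replaced by one passage to the limit in a block of consecutive iterates. Stationarity of the limit points is then obtained without angle estimates or case distinctions, and it remains valid if the level set is not compact. The superlinear rate of a sequence converging to a zero-residual solution with positive-definite Hessian is also proved directly.

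**Key Words.** Nonlinear least squares, Gauss-Newton method, nonmonotone line search, global convergence, invariance principle.

## 1. Introduction

Let $r:R^n\to R^m$ be continuously differentiable, with Jacobian matrix $J(x)$. The problem studied here is

$$\min_{x\in R^n} f(x)=(1/2)\|r(x)\|^2 .$$

We have $\nabla f(x)=J(x)^Tr(x)$, and we write $H(x)=J(x)^TJ(x)$. A Gauss-Newton direction at $x_k$ is a solution of

$$H(x_k)d=-\nabla f(x_k). \tag{1}$$

Lampariello and Sciandrone (Ref. 1) proposed a method that ordinarily moves along the minimum-norm solution of (1), and is required to switch to a modified equation only once in every $p$ iterations. Its line search is of the kind introduced by Grippo, Lampariello, and Lucidi (Ref. 2), in which a trial value is compared with the largest of the last $M+1$ values of $f$. The main result of Ref. 1 is its Proposition 3.1. Given a compact level set and two conditions on the modification, it states that the function values converge, the steps tend to zero, and all limit points are stationary. Nothing is assumed about the rank of $J$.

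The difficult part is to show that all the steps tend to zero, although $f$ may increase. For this, Ref. 1 appeals to an argument of Ref. 2, which selects the iterates attaining the maximum and works backward from them by induction on a pair of limits. That argument is still in use. It appears in Qian, Tao, Pan, and Qi (Ref. 3, Proposition 1), in Lapucci and Scuppa (Ref. 4), and in Liu, Mordukhovich, and Shen (Ref. 5, Lemma 3.7), whose version is the most concise that we know.

In this note, we take the limit first. A limit of blocks of $M+1$ consecutive iterates is a finite list of points that obeys the descent inequality with a constant reference value. The first point of the list that attains this value cannot have a predecessor, and the convergence of the function values follows at once.

Two earlier ideas lie behind this argument. Studying a limit trajectory on which a monotone quantity has become constant is the idea of the LaSalle invariance principle (Ref. 6), which Haddock and Terjéki (Ref. 7) developed for maxima over a delay interval. Moreover, Qian and Pan [Ref. 8, Lemma 3.2(iv)] observed that the iterates stop moving if the reference value is eventually constant; see also Ref. 5, Lemma 3.8. In those papers, the observation disposes of a degenerate case. Our point is that, applied to a limit block, it settles the general case.

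Section 2 recalls the method. Section 3 proves both convergence results of Ref. 1, using only elementary analysis and linear algebra, and then removes the compactness assumption from the stationarity assertion. Section 4 compares the proof with the earlier ones.

## 2. Nonmonotone Gauss-Newton Method

The method of Ref. 1 uses, besides (1), the modified equation

$$[H(x_k)+D_k]\,d=-\nabla f(x_k), \tag{2}$$

where $D_k$ is a positive-semidefinite diagonal matrix, possibly zero, for which (2) is solvable. Given an integer $M>1$, the reference value at iteration $k$ is

$$F_k=\max_{0\le j\le\min(k,M)}f(x_{k-j}).$$

**Line Search (Algorithm NLS)**

- Data. $\gamma\in(0,1)$ and $0<\sigma_1<\sigma_2<1$.
- Step 0. Start with $\alpha=1$.
- Step 1. Return $\alpha_k=\alpha$ if
$$f(x_k+\alpha d_k)\le F_k-\gamma\alpha^2\|d_k\|^3. \tag{3}$$
- Step 2. Otherwise, multiply $\alpha$ by some $\sigma\in[\sigma_1,\sigma_2]$ and repeat Step 1.

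**Main Iteration (Algorithm NMGN)**

- Data. $x_0\in R^n$, an integer $p>1$, and an arbitrary control criterion CR.
- Step 0. Start with $k=0$ and $i=1$.
- Step 1. Stop if $\nabla f(x_k)=0$.
- Step 2. If $i=1$, or if $i<p$ and CR holds, let $d_k$ be the minimum-norm solution of (1) and increase $i$ by one. Otherwise, let $d_k$ solve (2) and reset $i$ to 1.
- Step 3. Obtain $\alpha_k$ from Algorithm NLS, put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

Denote by $K_p$ the set of iterations at which the second alternative of Step 2 is taken. The counter $i$ guarantees that

$$\{k,k+1,\dots,k+p-1\}\cap K_p\ne\emptyset,\qquad\text{for all }k. \tag{4}$$

We put $D_k=0$ for $k\notin K_p$, so that every $d_k$ satisfies (2).

The matrix in (2) is positive semidefinite, and it does not annihilate $d_k$ when $\nabla f(x_k)\neq0$. Hence,

$$\nabla f(x_k)^Td_k=-d_k^T[H(x_k)+D_k]d_k<0.$$

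Since $F_k\ge f(x_k)$, inequality (3) holds for all small $\alpha>0$, and the line search terminates. From now on, we suppose that the algorithm generates an infinite sequence.

## 3. Convergence Analysis

Let $\lambda_m$ and $\lambda_M$ denote the smallest and the largest eigenvalue of a symmetric matrix. The conditions imposed on $D_k$ in Ref. 1 are the following:

(a) for some $c>0$ and all $k\in K_p$,
$$0\le\lambda_m(D_k)\le\lambda_M(D_k)\le c\|\nabla f(x_k)\|;$$

(b) if $\lambda_m(D_k)\to0$ along an infinite set $K\subseteq K_p$, then $\nabla f(x_k)\to0$ along $K$.

**Proposition 3.1** (Ref. 1, Proposition 3.1). Suppose that $\Omega_0=\{x\in R^n:f(x)\le f(x_0)\}$ is compact and that (a) and (b) hold. Then, the iterates of Algorithm NMGN have these properties:

(i) $\{f(x_k)\}$ converges;

(ii) $\|x_{k+1}-x_k\|\to0$;

(iii) $\nabla f$ vanishes at every limit point of $\{x_k\}$.

**Proof.** Since $\alpha_k\le1$, rule (3) gives

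$$f(x_{k+1})+\gamma\|x_{k+1}-x_k\|^3\le F_k. \tag{5}$$

Thus, $F_{k+1}\le\max\{F_k,f(x_{k+1})\}=F_k$. It follows that $F_k$ tends to a limit $F\ge0$ and that all the iterates lie in $\Omega_0$.

Let $(y_0,\dots,y_M)$ be any limit point of the bounded sequence of blocks $(x_k,\dots,x_{k+M})$. The maximum of $f$ on the $k$th block is $F_{k+M}$. Therefore, by (5) and the continuity of $f$,

$$\max_{0\le j\le M}f(y_j)=F,\qquad f(y_j)+\gamma\|y_j-y_{j-1}\|^3\le F\quad(1\le j\le M). \tag{6}$$

Take the smallest $j$ with $f(y_j)=F$. If $j>0$, then (6) forces $y_{j-1}=y_j$, contrary to the choice of $j$. Hence, $f(y_0)=F$. Since every subsequence of the blocks has a limit point, we conclude that $f(x_k)\to F$. This proves (i), and (ii) now follows from (5).

For (iii), suppose that $\hat x$ is a limit point with $\nabla f(\hat x)\ne0$. By (4), each index of a subsequence converging to $\hat x$ can be moved into $K_p$ by a shift of less than $p$, and by (ii) this does not change the limit. So $x_k\to\hat x$ along an infinite set $K\subseteq K_p$. All the remaining limits are taken along $K$.

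By (a), the matrices $D_k$, $k\in K$, are bounded, and we may assume that $D_k\to\hat D$. By (b), the positive-semidefinite matrix $\hat D$ is positive definite. Then, (2) yields

$$d_k\to\hat d=-[H(\hat x)+\hat D]^{-1}\nabla f(\hat x),\qquad\nabla f(\hat x)^T\hat d<0. \tag{7}$$

As $\hat d\ne0$, (ii) implies that $\alpha_k\to0$. Thus, for large $k\in K$, the line search has rejected a trial stepsize $t_k\le\alpha_k/\sigma_1$. Since $F_k\ge f(x_k)$, the mean-value theorem provides $\theta_k\in(0,1)$ with

$$\nabla f(x_k+\theta_kt_kd_k)^Td_k=\frac{f(x_k+t_kd_k)-f(x_k)}{t_k}>-\gamma t_k\|d_k\|^3.$$

In the limit, $\nabla f(\hat x)^T\hat d\ge0$, which contradicts (7). $\square$

We turn to the rate of convergence. In Ref. 1, it is derived for twice continuously differentiable $f$ from the Dennis-Moré condition, a quoted theorem on the Armijo rule, and a comparison of that rule with (3). When the residual vanishes at the solution, one can check (3) directly. The proof also shows that $\nabla^2f$ exists at such a solution, so no additional smoothness is needed.

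**Proposition 3.2** (Ref. 1, Proposition 3.2). Suppose that (a) holds and that $x_k\to x^*$, where $f(x^*)=0$ and $\nabla^2f(x^*)$ is positive definite. Then, $\alpha_k=1$ for all large $k$, and

$$\|x_{k+1}-x^*\|/\|x_k-x^*\|\to0.$$

**Proof.** Since $r(x^*)=0$, we have $r(x^*+e)=J(x^*)e+o(\|e\|)$ as $e\to0$. Together with the continuity of $J$, this gives

$$\nabla f(x^*+e)=H(x^*)e+o(\|e\|),\qquad f(x^*+e)=(1/2)e^TH(x^*)e+o(\|e\|^2). \tag{8}$$

In particular, $\nabla^2f(x^*)=H(x^*)$.

Put $e_k=x_k-x^*$, which is nonzero because $\nabla f(x_k)\ne0$. By (a), $D_k\to0$, so the matrix in (2) tends to the nonsingular matrix $H(x^*)$. From (2) and (8), we obtain

$$e_k+d_k=o(\|e_k\|).$$

Using (8) again, we find that

$$f(x_k+d_k)+\gamma\|d_k\|^3=o(\|e_k\|^2),$$

whereas, for large $k$,

$$F_k\ge f(x_k)\ge(1/4)\lambda_m(H(x^*))\|e_k\|^2.$$

Hence, $\alpha=1$ satisfies (3) for all large $k$, and then $e_{k+1}=e_k+d_k=o(\|e_k\|)$. $\square$

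In Proposition 3.1, compactness serves only to extract convergent blocks. Along a bounded subsequence of the iterates, this can be done without it. Boundedness of shifted subsequences is used for a similar purpose in Ref. 9, where the search directions are subject to conditions at every iteration.

**Proposition 3.3.** Suppose that (a) and (b) hold. Then, whether or not $\Omega_0$ is compact, every limit point of $\{x_k\}$ is stationary.

**Proof.** Inequality (5) and the monotone convergence of $F_k$ to $F$ do not depend on compactness. Since $f\ge0$, (5) gives

$$\|x_{k+1}-x_k\|^3\le f(x_0)/\gamma,\qquad\text{for all }k.$$

Let $K$ be any infinite index set on which $x_k$ is bounded. Then, $\{x_{k+j}\}_{k\in K}$ is bounded for each fixed $j\ge0$. The argument based on (6) therefore applies to the blocks $(x_{k+j},\dots,x_{k+j+M})$, $k\in K$, and shows that $f(x_{k+j})\to F$ along $K$. By (5),

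$$\lim_{k\to\infty,\,k\in K}\|x_{k+j+1}-x_{k+j}\|=0,\qquad\text{for each }j\ge0. \tag{9}$$

The proof of Proposition 3.1(iii) uses (ii) twice: to shift a convergent subsequence by less than $p$, and to obtain $\alpha_kd_k\to0$ along a convergent subsequence. Both uses are covered by (9), so that proof applies. $\square$

## 4. Comparison with Earlier Proofs

The arguments of Refs. 1–5 begin, as ours does, with the monotonicity of the reference values. To make the comparison fair, we specialize the version of Ref. 5, which allows lower semicontinuous functions, to a continuous $f$ on a compact level set. One chooses an index $l(k)\in[k-M,k]$ with $f(x_{l(k)})=F_k$, and three stages remain.

1. The two limits
$$\|x_{l(k)-j+1}-x_{l(k)-j}\|\to0,\qquad f(x_{l(k)-j})\to F$$
are proved together by induction on $j=1,\dots,M+1$. Each step involves the reference value $f(x_{l(l(k)-j)})$ and the uniform continuity of $f$.
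2. An arbitrary $k$ is written as $l(k+M+1)-j$, with $j$ depending on $k$, to obtain (ii).
3. The steps from $x_k$ to $x_{l(k+M+1)}$ are summed, and uniform continuity is used again to obtain (i).

In Section 3, these three stages are replaced by (6) and the choice of a smallest index. The underlying mechanism is the same: a value close to $F$ can be reached only by a short step. After the passage to the limit, however, it becomes an exact statement about $M+1$ fixed points. The indices $l(k)$, the induction on limits, and uniform continuity are no longer needed. Moreover, (i) is obtained first, and (ii) is then immediate.

For (iii), Ref. 1 distinguishes three cases: $d_k\to0$; $\alpha_k\to0$ with $\lambda_m(D_k)\to0$; and $\alpha_k\to0$ with $\lambda_m(D_k)$ bounded away from zero. It also establishes a lower bound on $\|d_k\|$ and an angle estimate, and works with normalized directions. Extracting a convergent subsequence of the matrices $D_k$ makes the directions themselves converge, so that (7) replaces the cases and both estimates. The shift into $K_p$ and the classical argument on the rejected stepsize are retained from Ref. 1.

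The block argument does rely on the compactness of closed bounded sets. We therefore make no claim about versions of (i) and (ii) for unbounded sequences and uniformly continuous $f$, which the induction also covers but which are not part of the theorem of Ref. 1.
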